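# Decoupled Measures of Metacognition in Balanced Two-Choice Tasks: Classification and Impossibility

Claude

*Autonomous unpublished manuscript*

**Keywords:** metacognition, Type 2 performance, relative metainformation, Blackwell order, group decisions

## ABSTRACT

A measure of metacognition should reflect how well confidence separates good from bad predictions (Type 2 performance), unaffected by the accuracy of those predictions (Type 1 performance). We determine which measures can do this in tasks with two equally probable labels. We require that a measure be monotone: Degrading confidence ratings at a fixed accuracy must not raise it. For label-symmetric classifiers, we classify all monotone measures that stay unchanged when the evidence is doubled. Apart from their values on the extreme uniform noise classifiers, they are exactly the measures that respect one relation: whether enough copies of one classifier can imitate another. They therefore register only how confidence behaves arbitrarily close to 100%. On frequency tables without empty cells, symmetric or not, only constant measures satisfy both requirements. These results assume no continuity. We obtain a parallel classification when accuracy is changed through signal strength in smooth, symmetric noise with a strictly curved concave log density. It applies even if only the ranking of noise distributions has to agree at two accuracies. Finally, among symmetric log-concave noise distributions, only the normal and the uniform make more evidence equivalent to a stronger signal.

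## INTRODUCTION

Two raters can differ in how often they are right and in how well they know when they are right. Metacognition research needs to measure the second difference without picking up the first. The established solution, M-ratio (Maniscalco & Lau, 2012), relies on a particular noise model (Rausch et al., 2023). Dayan (2023) proposed information-theoretic measures that need no such model.

Meyen et al. (2025) normalized the transmitted information by its lowest and highest values at the observed accuracy. Their relative metainformation, RMI, is 0 for binary noise and 1 for uniform noise at every accuracy. For normal noise, however, they found that it rises with accuracy. They accordingly presented RMI as one step in decoupling Type 2 from Type 1 performance. This leaves open whether the remaining steps can be taken.

Earlier studies examined the dependence on Type 1 performance one measure at a time (Barrett et al., 2013; Guggenmos, 2021; Rahnev, 2025). Here, we treat all monotone measures at once. We consider two standard ways of raising Type 1 performance, providing more evidence and strengthening the signal, and classify the measures that are unaffected by each. In both cases, a decoupled measure is blind to the bulk of the confidence distribution. The confound left in RMI therefore cannot be removed by a better normalization, or by replacing information with another monotone quantity.

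The closest mathematical work we know is that of Mu et al. (2021). They compare equally many copies of two experiments and obtain a rich order governed by Rényi divergences. Ratios of these divergences are unchanged by doubling the evidence, so invariant measures are plentiful. Monotone measures are plentiful too. Our result is that the two families have almost nothing in common. Our treatment of signal strength builds on the comparison of noise distributions through quantile functions (Lehmann, 1988; van Zwet, 1964).

We first introduce the setting and an example. We then prove the two classifications and determine when the two manipulations coincide.

## SETTING AND NOTATION

A classifier, human or algorithmic, gives a response with distribution $P_+$ or $P_-$ depending on the true label $Y\in\{-1,+1\}$. As in Meyen et al. (2025), each response is recoded into a prediction $\hat Y$ and a confidence $C$.

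**Assumption 1 (Equal Priors).** $P(Y=+1)=1/2$.

**Assumption 2 (Calibrated Bayes Responses).** $\hat Y$ is a most probable label given the response, and $C\ge 1/2$ is its posterior probability.

**Assumption 3 (Label Symmetry).** $C$ is independent of $Y$.

We drop Assumption 3 in Theorem 7. Under all three assumptions, a classifier draws $C$ and is then correct with probability $C$, so we identify it with its confidence distribution. Its accuracy is $\mathrm{acc}=E[C]$ and its error is $\mathrm{err}=1-\mathrm{acc}$. Except as components of mixtures, all classifiers have $1/2<\mathrm{acc}<1$.

We write $[b]$ for the binary noise classifier, whose confidence is always $b$. A classifier is *uniform* if $C\in\{1/2,1\}$ almost surely, as happens under uniform noise. The expression $(1-q)A+qB$ denotes a mixture of confidence distributions.

### Comparing Classifiers

Classifier $A$ *dominates* $B$, written $A\succeq B$, if the responses of $B$ can be simulated from those of $A$ without knowing $Y$. If the accuracies are also equal, $A$ *refines* $B$ (cf. DeGroot & Fienberg, 1983). With $G_A$ the distribution function of $C$, let

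$$r_A(c)=1-E[\max(C,c)]=\int_c^1G_A(x)\,dx,\qquad 1/2\le c\le 1 .$$

This is the smallest error attainable from $A$ if the prior were $(c,1-c)$. It is concave and nonincreasing, with $r_A(1/2)=\mathrm{err}(A)$ and $r_A(1)=0$. By Blackwell's (1953) theorem for two labels, the following are equivalent:

- $A\succeq B$;
- $r_A\le r_B$ everywhere;
- the optimal receiver operating characteristic (ROC) curve of $A$ lies nowhere below that of $B$.

We use three consequences. First, a stochastically larger confidence implies dominance. Second, a mixture refines the result of *pooling* one of its components $X$, that is, of replacing $X$ by $[\mathrm{acc}(X)]$. Third, a uniform classifier has an affine $r$. It therefore refines every classifier with its accuracy and is refined only by itself.

### Combining Classifiers

Let $A\otimes B$ be the optimal combination of two responses that are independent given $Y$, and let $A^n$ combine $n$ copies of $A$. This describes a group, or one rater taking $n$ independent looks. The operation preserves dominance and distributes over mixtures. By the law of large numbers, $\mathrm{err}(A^n)\to0$. Thus, for every $c<1$, we have $A^n\succeq[c]$ for large $n$.

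A pair can also report just the response of its more confident member, a rule known as maximum-confidence slating (Koriat, 2012). We denote the result by $A\vee B$.

**Proposition 1.** *(Slating preserves accuracy) Under Assumptions 1–3, $A\vee B$ has confidence $\max(C_A,C_B)$ and is refined by $A\otimes B$.*

*Proof.* Given both confidences, the selected response is correct with probability $\max(C_A,C_B)$ under either label. Log odds add, and a sum of two numbers never has the opposite sign to the one of larger magnitude. Following the more confident member is therefore optimal. □

### Requirements on a Measure

A *measure* $M$ assigns a number to each classifier. We take its values in $[0,1]$, which an increasing transformation can always achieve. Continuity, where mentioned, refers to weak convergence of confidence distributions.

**Requirement 1 (Monotonicity).** If $A$ refines $B$, then $M(A)\ge M(B)$.

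Without this requirement, raters could improve their scores by merging or blurring their ratings. RMI and the measures of Dayan (2023) are monotone by the data processing inequality.

**Requirement 2 (Evidence Invariance).** $M(A^2)=M(A)$.

Under normal noise, a second look multiplies $d'$ by $\sqrt2$ and leaves M-ratio at 1. Requirement 2 asks for the same stability without a noise model. We turn to signal strength later.

## AN EXAMPLE WITH RARE CERTAINTY

Meyen et al. (2025) observed that two binary noise classifiers are no more accurate than one. Now take a rater who is certain on 1% of trials and otherwise has confidence 70%. This rater has an RMI of about 0.02.

Double the evidence and keep only the more confident response. Certain trials become almost twice as frequent, while all other trials stay at 70%. After ten rounds, only a fraction $0.99^{1024}\approx0.00003$ of trials is uncertain, and RMI is about 0.94.

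Each round consists of a doubling followed by a loss of information at fixed accuracy. A measure satisfying both requirements therefore cannot have increased. We next show that such chains connect a vast range of classifiers, even if one starts from binary noise and ends at a lower accuracy.

## DECOUPLING FROM THE AMOUNT OF EVIDENCE

### Classification for Symmetric Classifiers

We say that $A$ *can imitate* $B$, written $A\gg B$, if $A^n\succeq B$ for some $n$. This relation is transitive and places no restriction on the two accuracies.

**Theorem 2.** *(Classification of evidence-invariant measures) Under Assumptions 1–3, a measure $M$ is monotone and evidence invariant if and only if*

1. *$M(A)\ge M(B)$ whenever $A\gg B$ and $B$ is not uniform, and*
2. *$M(U^2)=M(U)$ for every uniform $U$.*

Nonconstant measures of this kind exist. An example is the indicator of $P(C=1)>0$. The theorem implies that all of them are similarly insensitive.

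**Corollary 3.** *(Decoupled measures register only extreme confidence) Under Assumptions 1–3, let $M$ be monotone and evidence invariant.*

1. *Two nonuniform classifiers receive the same value if their confidence distributions agree on $(c,1]$ for some $c<1$.*
2. *All classifiers with confidence bounded away from 1 receive the same value $m_0$, the minimum of $M$.*
3. *All nonuniform classifiers with $P(C=1)>0$ receive the same value $m_1$, the maximum over nonuniform classifiers.*
4. *If $M$ is continuous, it is constant.*

*Proof.* In the first case, $A\gg A\otimes[c]\succeq A\vee[c]=B\vee[c]\succeq B$, and likewise with the roles exchanged. In the second, every classifier can imitate $[c]$ for every $c<1$. In the third, $A^n$ is certain with probability tending to 1. Hence $A$ can imitate every uniform classifier and thus every classifier.

Finally, $(1-q)[b]+q[1]\to[b]$ as $q\to0$, so continuity gives $m_0=m_1$. Uniform classifiers are limits of nonuniform ones. □

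### Proof of the Classification

Write $A\rightsquigarrow B$ if $B$ can be reached from $A$ by finitely many moves of three kinds: from $X$ to a classifier that $X$ refines, from $X$ to $X^2$, or from $X^2$ to $X$. Under both requirements, $A\rightsquigarrow B$ implies $M(A)\ge M(B)$.

The difficulty is that information may be discarded only at exactly equal accuracy. We must therefore accumulate evidence while keeping enough errors. We first store a large amount of evidence on rare trials and then make these trials frequent.

**Lemma 4.** *(Storing evidence) For every power of two $n$, there is a classifier $X=(1-2^{-n})[b_n]+2^{-n}A^n$ with $A\rightsquigarrow X$ and $\mathrm{err}(X)\ge\mathrm{err}(A)/6$.*

*Proof.* For $n=1$, pool half of $A$. Given the classifier for $n$, put $q=2^{-n}$ and double it to obtain

$$(1-q)^2[b_n]^2+2q(1-q)\,[b_n]\otimes A^n+q^2A^{2n}.$$

Pooling the first two components together gives the classifier for $2n$.

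Let $e_n=(1-2^{-n})(1-b_n)$ be the error contributed by the pooled component. By Proposition 1, $\mathrm{err}([b_n]^2)=1-b_n$, so $e_{2n}\ge(1-2^{-n})e_n$. The claim follows from $e_1=\mathrm{err}(A)/2$ and $\prod_{i\ge0}(1-2^{-2^i})>1/3$. □

**Lemma 5.** *(Spreading evidence at a prescribed error) Let $0<\varepsilon<1-b<\mathrm{err}(A)/6$. For every $n$, there are $t\in[0,1]$ and $T\succeq A^n$ such that*

$$S=t\,[b]^2+(1-t)\,T$$

*satisfies $\mathrm{err}(S)=\varepsilon$ and $A\rightsquigarrow S$.*

*Proof.* Increase $n$ to a power of two with $\mathrm{err}(A^n)<\varepsilon$. Then $A^n$ has $C>b$ with positive probability. Let $H$ be $A^n$ conditioned on this event. It has stochastically larger confidence, so $H\succeq A^n$ and $\mathrm{err}(H)<\varepsilon$.

The classifier $X$ of Lemma 4 has $\mathrm{acc}(X)<b$ and contains $H$ as a component of some weight $q_0\in(0,1/2]$. For $0<q\le q_0$, pool everything except a weight $q$ of $H$. This gives

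$$X_q=(1-q)[\beta_q]+qH,$$

where $\beta_q<b$ because $\mathrm{acc}(X)<b<\mathrm{acc}(H)$.

Apply doubling and slating $j$ times and put $K=2^j$. The confidence becomes the maximum of $K$ independent draws from $X_q$, so we reach

$$Z_q=(1-q)^K[\beta_q]+\big(1-(1-q)^K\big)H_q .$$

Here $H_q$ is the maximum of a positive random number of draws from $H$. Hence $H_q\succeq H$ and $\mathrm{acc}(H_q)>b$. Fix $K$ so large that $\mathrm{err}(Z_{q_0})<\varepsilon$.

Both $Z_q$ and $H_q$ are continuous in $q$, and $\mathrm{acc}(Z_q)\to\mathrm{acc}(X)<b$ as $q\to0$. Let $q_1$ be the largest $q\le q_0$ with $\mathrm{acc}(Z_q)=b$. For $q\in[q_1,q_0]$, pool the first component of $Z_q$ with just enough of the second to raise its confidence to $b$. The result is

$$W_q=s_q[b]+(1-s_q)H_q,\qquad s_q=\frac{\mathrm{acc}(H_q)-\mathrm{acc}(Z_q)}{\mathrm{acc}(H_q)-b}\in\big[(1-q)^K,\,1\big].$$

By Proposition 1, $\mathrm{err}(W_q^2)$ is continuous in $q$. It equals $1-b$ at $q_1$, where $s_q=1$, and is below $\varepsilon$ at $q_0$. Choose $q$ so that it equals $\varepsilon$, and set $S=W_q^2$ and $t=s_q^2$. The remaining component $T$ is a mixture of $[b]\otimes H_q$ and $H_q^2$, both of which dominate $A^n$. □

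The last lemma shows that a large group leaves room for such a refinement. It is a ratio limit statement of the kind familiar for random walks (Chung & Erdős, 1951).

**Lemma 6.** *(Errors of large groups) Suppose that the confidence of $B$ has atoms at $1/2$ and at $c\in(1/2,1)$. Then, along even $m\to\infty$,*

$$\frac{r_{B^m}(c)}{\mathrm{err}(B^m)}\to2\sqrt{c(1-c)} .$$

*Proof.* Let $\mu$ be the distribution of the log likelihood ratio of $B$ under the finite measure $\sqrt{dP_+\,dP_-}$. It is symmetric, and the corresponding measure for $B^m$ is its $m$-fold convolution. Let $\phi$ be its Fourier transform and put $k=\ln\frac c{1-c}$. We use

$$\min(v,w)=\sqrt{vw}\,e^{-|\ln(v/w)|/2},\qquad e^{-|x|/2}=\int\cos(ux)\,\gamma(du),$$

where $\gamma(du)=du/\big(2\pi(u^2+1/4)\big)$. These identities give

$$r_{B^m}(c)=\sqrt{c(1-c)}\int\phi(u)^m\cos(uk)\,\gamma(du),\qquad \mathrm{err}(B^m)=\frac12\int\phi(u)^m\,\gamma(du).$$

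After normalization, $\mu$ has mass at least some $\theta>0$ at each of $0$, $k$ and $-k$. Thus $\psi=\phi/\phi(0)$ satisfies $-1+2\theta\le\psi(u)\le1-2\theta(1-\cos uk)$, and so

$$|\psi(u)|\le1-\theta(1-\cos uk).$$

Fix $\delta\in(0,1)$. Wherever $1-\cos uk\ge\delta$, we have $\psi^m\le(1-\theta\delta)^m$. On a fixed neighborhood of 0, we have $\psi^m\ge(1-\theta\delta/2)^m$. For even $m$, the weights $\psi^m\,d\gamma$ are nonnegative and therefore concentrate where $1-\cos uk<\delta$. The weighted mean of $\cos uk$ tends to 1. □

*Proof of Theorem 2.* Suppose that conditions 1 and 2 hold. Condition 1 gives monotonicity, since a uniform classifier is refined only by itself. If $A$ is not uniform, neither is $A^2$, and each can imitate the other. Hence $M(A^2)=M(A)$. Condition 2 covers the uniform case.

Conversely, suppose that $M$ satisfies both requirements. Condition 2 is immediate. Let $A\gg B$ with $B$ not uniform. We show that $A\rightsquigarrow B$.

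*Step 1: Choosing the target.* The classifier $[b]^2$ has confidence $1/2$ or

$$c=\frac{b^2}{b^2+(1-b)^2}.$$

Choose $b<1$ so large that $1-b<\mathrm{err}(A)/6$ and $P(1/2<C_B<c)>0$. Split each confidence of $B$ in $(1/2,c)$ between $1/2$ and $c$, preserving its mean (cf. Meyen et al., 2021). The resulting classifier $B_1$ refines $B$ and has atoms at $1/2$ and $c$. Moreover, $B\otimes[c]\succeq B\vee[c]\succeq B_1$, so $A\gg B_1$.

A direct calculation gives

$$2\sqrt{c(1-c)}=2b\cdot\frac{1-c}{1-b}>\frac{1-c}{1-b}.$$

By Lemma 6, there is a power of two $m$ such that $B_*=B_1^m$ and $\varepsilon=\mathrm{err}(B_*)$ satisfy $0<\varepsilon<1-b$ and

$$t_0:=\frac{\varepsilon}{1-b}<\frac{r_{B_*}(c)}{1-c}.$$

Choose $t_1$ strictly between these two numbers and write $G=G_{B_*}$. The ratio $r_{B_*}(x)/(1-x)$ is the mean of the nondecreasing function $G$ over $[x,1]$. Therefore $t_1<1$,

$$r_{B_*}(x)\ge t_1(1-x)\quad\text{for }x\ge c, \tag{1}$$

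and $G(x_1)\ge t_1$ for some $x_1\in[c,1)$.

*Step 2: Choosing the source.* Take $J$ with $t_0+t_1^J\le t_1$. Then take $n$ with

$$A^n\succeq B_*^J\quad\text{and}\quad\mathrm{err}(A^n)\le(t_1-t_0)(1-x_1).$$

Lemma 5 provides $S=t[b]^2+(1-t)T$ with $A\rightsquigarrow S$, $T\succeq A^n$ and $\mathrm{err}(S)=\varepsilon$. The last equality forces $t\le t_0$.

*Step 3: Verifying $r_S\le r_{B_*}$.* The function $r_{[b]^2}$ is affine on $[1/2,c]$ and equals $1-x$ on $[c,1]$. We treat three ranges.

For $c\le x\le x_1$, inequality (1) gives

$$r_S(x)\le t_0(1-x)+\mathrm{err}(T)\le t_1(1-x)\le r_{B_*}(x).$$

For $1/2\le x\le c$, we have $r_S(x)\le t\,r_{[b]^2}(x)+(1-t)\,\mathrm{err}(T)$. This upper bound is affine. It equals $r_{B_*}$ at $1/2$, and by the preceding estimate it is at most $r_{B_*}$ at $c$. Concavity of $r_{B_*}$ settles this range.

For $x\ge x_1$, we use $T\succeq B_*^J$. By repeated slating, $T$ dominates the classifier whose confidence has distribution function $G^J$. Hence

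$$r_S(x)\le\int_x^1\big(t+(1-t)G(y)^J\big)\,dy\le\int_x^1G(y)\,dy=r_{B_*}(x).$$

The second inequality holds because $G(y)\in[t_1,1]$ and the convex function $z\mapsto t+(1-t)z^J-z$ is nonpositive at both ends of this interval.

Thus $S$ refines $B_*$, and $A\rightsquigarrow S\rightsquigarrow B_1^m\rightsquigarrow B_1\rightsquigarrow B$. □

### Frequency Tables With Response Bias

Observed raters use finitely many responses and are rarely symmetric. Call an above-chance classifier a *full table* if it has finitely many responses, each with positive probability under both labels. Dominance, refinement and doubling keep their meaning for such classifiers.

**Theorem 7.** *(Impossibility for frequency tables) Under Assumptions 1–2, every monotone and evidence-invariant measure on the set of full tables is constant.*

*Proof.* Symmetric full tables can imitate each other, and the chain constructed above then consists of full tables only. It remains to connect an arbitrary full table $A$ to symmetric ones in both directions.

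Let $c<1$ be the largest confidence of $A$. Split each posterior probability of $Y=+1$ between $1/2$ and either $c$ or $1-c$, preserving its mean. The result refines $A$. Its posteriors lie in $\{1-c,1/2,c\}$ and have mean $1/2$, so it is symmetric.

We now show that $A\rightsquigarrow[b]$ for some $b$. Let $L$ be the log likelihood ratio of $A^n$, with $n$ a large power of two. Write

$$e^{-\kappa}=\min_s\sum_xP_+(x)^sP_-(x)^{1-s},$$

where $\kappa>0$ and the minimizer $s$ lies in $(0,1)$. By Chernoff's (1952) theorem, both $P_-(L>0)$ and $P_+(L\le0)$ equal $e^{-n\kappa+o(n)}$.

Choose $\delta>0$ smaller than $\kappa$ and than both Kullback–Leibler divergences between $P_+$ and $P_-$. On each of the sides $L>0$ and $L\le0$, merge the responses into a *low* response ($|L|\le n\delta$) and a *high* response ($|L|>n\delta$). A high response has probability tending to 1 under the label it favors. By Markov's inequality, its probability under the other label is at most $e^{-n\kappa'}$, where $\kappa'=\kappa+\delta\min(s,1-s)$. Each low response therefore has probability $e^{-n\kappa+o(n)}$ under the wrong label.

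Fix $\omega$ with $\max(\delta,2\kappa-\kappa')<\omega<\kappa$. The log odds of a low response have magnitude at most $n\delta$. Merging it with the whole high response on its side would give magnitude $n\kappa+o(n)$. By merging suitable fractions, we give the two low responses log odds of exactly $\pm n\omega$. Accuracy is unchanged, and the high responses have larger magnitudes than the low ones.

Double this table. Opposite low responses produce a tie, so ties have probability at least $e^{-n(2\kappa-\omega)+o(n)}$, the same under both labels. A strictly wrong decision requires two wrong responses or a wrong high response. Its probability is at most $e^{-2n\kappa+o(n)}+2e^{-n\kappa'}$, which is smaller for large $n$.

We can therefore break ties at random so that the two error rates are equal. Reporting only this optimal decision yields a classifier $[b]$. □

## DECOUPLING FROM SIGNAL STRENGTH

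One might regard a second look as a real gain in Type 2 performance and reject Requirement 2. We now drop it. Instead, we follow the comparison in Figure 6 of Meyen et al. (2025), in which accuracy varies while the noise distribution stays fixed.

Call a noise distribution $N$ *regular* if it has a density $f=e^{-V}$ on $\mathbb R$ with $V$ smooth and even and $V''>0$. Normal and logistic noise are regular. Let $F$ and $Q$ be the distribution and quantile functions of $N$. We write $N_a$ for the ideal observer of $Y\,Q(a)+N$, whose accuracy is $a$.

**Requirement 3 (Rank Invariance).** For two fixed accuracies $a_1\ne a_2$ and all regular $N$ and $\tilde N$,

$$M(\tilde N_{a_1})\ge M(N_{a_1})\iff M(\tilde N_{a_2})\ge M(N_{a_2}).$$

This is weaker than asking $M(N_a)$ to be constant in $a$. A measure that violates it cannot be repaired by any strictly increasing normalization, however that normalization depends on accuracy.

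In analogy to the previous section, write $\tilde N\gg N$ if $\tilde N_{\tilde a}\succeq N_a$ for some accuracies $\tilde a$ and $a$. In words, a strong enough signal lets one observer imitate the other.

**Theorem 8.** *(Classification of signal-invariant measures) Under Assumptions 1–3, the following hold for regular noise.*

1. *If $M$ is monotone and rank invariant, then $\tilde N\gg N$ implies $M(\tilde N_{a_1})\ge M(N_{a_1})$.*
2. *If $M$ is also continuous, then every $N_{a_1}$ receives the value of the uniform classifier with accuracy $a_1$.*
3. *Conversely, if $m(N)\in[0,1]$ is nondecreasing with respect to $\gg$, some monotone measure satisfies $M(N_a)=m(N)$ for all $N$ and $a$.*

### Rankings Reverse Between Any Two Accuracies

Regular noise has a monotone likelihood ratio, so $N_a$ has the ROC curve $u\mapsto F(Q(u)+2Q(a))$. For a second noise $\tilde N$, put $h=\tilde Q\circ F$ and

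$$\Delta_a(x)=h\big(x+Q(a)\big)-h\big(x-Q(a)\big).$$

Since $h$ is odd, $\Delta_a$ is even and $\Delta_a(0)=2\tilde Q(a)$. Comparing ROC curves at $u=F(x-Q(a))$ gives

$$\tilde N_{\tilde a}\succeq N_a\iff\Delta_a(x)\le2\tilde Q(\tilde a)\ \text{ for all }x, \tag{2}$$

and likewise with both relations reversed. Thus $\tilde N_a$ refines $N_a$ exactly when $\Delta_a$ is maximal at 0, and it is refined by $N_a$ exactly when $\Delta_a$ is minimal at 0. Also, $\tilde N\gg N$ holds exactly when $h$ has bounded increments over intervals of any fixed length.

Call a maximum at 0 *sharp* if $\Delta''(0)<0$ and $\sup_{|x|\ge\delta}\Delta(x)<\Delta(0)$ for every $\delta>0$. Define sharp minima analogously. An even function that is sufficiently close to $\Delta$, uniformly and with two derivatives, then also has its extremum at 0.

We describe noise by the function $D=f\circ Q$ on $(0,1)$. It satisfies $Q'=1/D$ and $D''=-V''(Q)/D<0$. Conversely, let $\tilde D$ be smooth and symmetric about $1/2$, with $\tilde D''<0$ and $\tilde D=D$ near 0 and 1. Then $\tilde Q(u)=\int_{1/2}^u1/\tilde D$ defines a regular noise, and we say that it has the *same tails* as $N$.

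**Proposition 9.** *(Reversal) For every regular $N$ and all $a_1\ne a_2$, there is a regular $N^*$ with the same tails for which $\Delta_{a_1}$ has a sharp maximum and $\Delta_{a_2}$ a sharp minimum at 0.*

*Proof.* Let $x_i=Q(a_i)$. Choose a smooth, odd, compactly supported function $p$ with $|p|\le1$ that equals 1 only at $x_1$ and $-x_2$, with negative second derivative at both points. Put $h(x)=x+\theta p(x)$ and $N^*=h(N)$. Then $D^*=D/h'(Q)$. For small $\theta>0$, this noise is regular and has the same tails as $N$. Furthermore,

$$\Delta_{a_i}(x)=2x_i+\theta\big(p(x_i+x)+p(x_i-x)\big).$$

For $i=1$, the bracket reaches 2 only if both arguments lie in $\{x_1,-x_2\}$. They sum to $2x_1$, so this requires $x=0$. The bracket has negative second derivative there and vanishes for large $|x|$, so the maximum is sharp. For $i=2$, the same argument applies to the value $-2$ and the set $\{x_2,-x_1\}$. □

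Transmitted information is the mean of a strictly convex function of $C$, so it increases under every proper refinement. Hence an arbitrarily small perturbation of normal noise can have a higher RMI than normal noise at 70% accuracy and a lower RMI at 80%. No monotone measure can order this pair the opposite way at either accuracy.

### From Reversals to the Classification

*Proof of Theorem 8.* For the first statement, we proceed in two steps.

*Step 1: Equal tails imply equal values.* Let $N^0$ and $N^1$ have the same tails. Join them by the regular noises $N^s$ with $D_s=(1-s)D_0+sD_1$. Fix $s_0$ and apply Proposition 9 to $N^{s_0}$ to obtain $N^*$.

The maps $h_s=Q^*\circ F_s$ are jointly smooth in $s$ and $x$, and $h_s'=1$ outside a fixed bounded interval. The corresponding functions $\Delta_{a_i}$ therefore vary continuously with $s$, uniformly and with two derivatives. By sharpness, for all $s$ near $s_0$,

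$$M(N^*_{a_1})\ge M(N^s_{a_1})\quad\text{and}\quad M(N^*_{a_2})\le M(N^s_{a_2}).$$

Rank invariance turns both into equalities. Thus $M(N^s_{a_1})$ is locally constant in $s$ and hence constant.

*Step 2: Flattening the center.* Let $\tilde N\gg N$ and $x_1=Q(a_1)$. Let $K$ bound the increments of $h=\tilde Q\circ F$ over intervals of length $2x_1$.

For $\eta>0$, smooth the function $\min(y,\eta)$ into a concave function $\chi(y)$ that equals $y$ for $y\le\eta/2$ and $\eta$ for $y\ge2\eta$. For $0<\zeta<1$, the function

$$\hat D=(1-\zeta)\,\chi(\tilde D)+\zeta\tilde D$$

has negative second derivative and defines a regular noise $\hat N$ with the same tails as $\tilde N$. We compare $\hat N$ with $N$ at accuracy $a_1$, using $\hat h=\hat Q\circ F$ and its increment function $\hat\Delta$. Since $\hat D\ge\min(\tilde D,\eta/2)$,

$$\hat h'=f/\hat D(F)\le h'+2f/\eta .$$

Define $R>0$ by $\tilde D(F(R))=2\eta$, so that $R\to\infty$ as $\eta\to0$. For small $\eta$, all $\zeta$, and $|x|\ge R-x_1$,

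$$\hat\Delta(x)\le K+\frac2\eta\big(1-F(R-2x_1)\big)<\frac{2a_1-1}{2\eta}.$$

Fix such an $\eta$ and let $\zeta\to0$. On $|x|\le R-x_1$, the function $\hat\Delta$ converges with two derivatives to

$$\frac{F(x+x_1)-F(x-x_1)}{\eta}.$$

This limit has a sharp maximum at 0, of height $(2a_1-1)/\eta$. For small $\zeta$, therefore, $\hat N_{a_1}$ refines $N_{a_1}$. Together with Step 1,

$$M(\tilde N_{a_1})=M(\hat N_{a_1})\ge M(N_{a_1}).$$

For the second statement, apply the same flattening to any regular $\tilde N$, and let $\eta\to0$ with $\zeta/\eta\to0$. Then $\hat D/\eta\to1$ locally uniformly on $(0,1)$. The density of $\eta\hat N$ thus converges to 1 on $(-1/2,1/2)$, and so it converges to the uniform density in $L^1$. Consequently $r_{\hat N_{a_1}}$ converges pointwise, and $\hat N_{a_1}$ converges weakly, to the uniform case. By Step 1, $M(\hat N_{a_1})=M(\tilde N_{a_1})$ throughout. Continuity gives the claim.

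For the third statement, set

$$M(A)=\sup\{m(N):A\succeq N_a\text{ for some }a\},$$

with $\sup\emptyset=0$. This measure is monotone, and $M(\tilde N_{\tilde a})=m(\tilde N)$ by the definition of $\gg$. □

## WHEN MORE EVIDENCE EQUALS A STRONGER SIGNAL

Meyen et al. (2025) noted that a group with normal or uniform noise behaves like one more accurate individual with the same kind of noise. In these two models, our two manipulations coincide. We show that no other symmetric log-concave model has this property. Log-concave shift families and their products also arise in privacy research (Awan & Dong, 2022). The passage to a stable limit below is a familiar device in the theory of divisible experiments (Janssen et al., 1985).

**Theorem 10.** *(Noise reproduced by groups) Let $N$ have an even log-concave density $f=e^{-V}$ on $(-\ell,\ell)$, where $\ell\le\infty$. For $0<d<2\ell$, let $A_d$ be the ideal classifier for $N$ versus $N+d$ under Assumptions 1–2. Every group $A_d^n$ equals some $A_{d'}$ if and only if $N$ is normal or uniform.*

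*Proof.* For normal noise, take $d'=d\sqrt n$. For uniform noise, take $1-d'/(2\ell)=\big(1-d/(2\ell)\big)^n$.

For the converse, let

$$g(d)=-\ln\int\sqrt{f(y)f(y-d)}\,dy .$$

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $g$ is convex. It is also continuous, vanishes only at 0, and diverges at $2\ell$. It is thus an increasing bijection from $[0,2\ell)$ to $[0,\infty)$. The integral multiplies under independent combination, so $A_d^n=A_{d'}$ forces $g(d')=ng(d)$.

*Unbounded support.* Under the first label, the log likelihood ratio is $V(N)-V(N-d)$. Divided by $d$, it converges almost surely as $d\to0$ to $Z=V'(N)$. This variable is symmetric, with $E|Z|=2f(0)\in(0,\infty)$.

Fix $n$ and let $d\to0$, so that also $d'\to0$. By convergence of types, the sum of $n$ independent copies of $Z$ is distributed as a multiple of $Z$. Hence $Z$ is symmetric stable, and its index $\alpha$ exceeds 1 because its mean is finite. If $\alpha<2$, then $P(Z>z)\ge c_1z^{-\alpha}$ for large $z$ and some $c_1>0$ (Feller, 1971). For almost all large $y$, convexity of $V$ then gives

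$$c_1V'(y)^{-\alpha}\le P(N>y)\le e^{-V(y)}/V'(y).$$

So $V'e^{-V/(\alpha-1)}$ is bounded below by a positive constant near infinity. This is impossible because its integral there is finite.

Therefore $Z$ is normal. Its quantile function is $V'\circ Q=-D'$. Together with $D(0+)=0$ and $Q'=1/D$, this determines $N$, which must be normal.

*Bounded support.* Let $\pi(\delta)=P(N\le-\ell+\delta)$. For $A_d$, the probability of $C<1$ is $\pi(2\ell-d)=1-\pi(d)$. This probability is continuous in $d$ and multiplies under combination. Its negative logarithm, as a function of $g(d)$, is therefore continuous and homogeneous over the positive rationals. Hence, for some $\kappa>0$,

$$\pi(2\ell-d)=e^{-\kappa g(d)} .$$

The Cauchy–Schwarz inequality on the overlap of the supports gives $\kappa\le1$. Equality forces $f(y)=f(y-d)$ on every overlap, so that $N$ is uniform.

Suppose that $\kappa<1$. The total variation distance between $N$ and $N+d$ is $2F(d/2)-1$, and its square is at most $1-e^{-2g(d)}\le2g(d)$. Thus, for small $d$ and some $c_2>0$,

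$$\pi(d)=1-e^{-\kappa g(d)}\ge c_2d^2 .$$

Now take $d=2\ell-\delta$ with $\delta\le\ell$. Integrating over the middle third of the overlap gives

$$\pi(\delta)^{1/\kappa}=e^{-g(d)}\ge\frac\delta3\,f\Big(-\ell+\frac\delta3\Big)\ge\pi\Big(\frac\delta3\Big).$$

Iterating from $\pi(\ell)=1/2$ yields $\pi(3^{-j}\ell)\le2^{-\kappa^{-j}}$. For large $j$, this contradicts the quadratic lower bound. □

## DISCUSSION

Monotonicity compares only classifiers with the same accuracy, so it appears to say nothing about Type 1 performance. Theorems 2 and 8 show that decoupling removes this restriction. The measure must then rate a classifier at least as highly as any nonuniform classifier that it could imitate after a sufficient gain in Type 1 performance. Such a gain overcomes every difference except those in the extreme tail of the confidence distribution.

### What Can Still Be Compared

Comparisons at a matched accuracy remain meaningful. By Proposition 9, however, their outcome can depend on which accuracy was matched, so that level should be reported with the result.

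Some comparisons do hold at every accuracy. By (2), $\tilde N_a$ refines $N_a$ for all $a$ exactly when $h$ is concave on $[0,\infty)$. Indeed, with $x_0=Q(a)$, the inequalities for $0\le x\le x_0$ express midpoint concavity. Concavity in turn gives

$$h(x+x_0)-h(x-x_0)\le h(2x_0)\le2h(x_0)\quad\text{for }x>x_0 .$$

This condition is van Zwet's (1964) kurtosis order. It provides a partial ordering of regular noise distributions on which all monotone measures agree at all accuracies.

### Limiting Assumptions

Our results concern two equally probable labels. We have not classified measures for unequal priors or more labels.

The results also concern exact invariance. The chain in Theorem 2 depends only on $A$ and $B$. If doubling changes a monotone measure by at most $\delta$, it therefore gives $M(B)-M(A)\le\lambda\delta$ for a constant $\lambda=\lambda(A,B)$ whenever $A\gg B$ and $B$ is not uniform. This constant may be large, so useful approximate decoupling over a limited range remains possible.

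Measures restricted to one model, such as M-ratio under its own assumptions, are not ruled out. Neither is invariance under other manipulations. For example, transmitted information divided by $2\,\mathrm{acc}-1$ is monotone and is unchanged by mixing in trials on which the rater knowingly guesses.

### Conclusion

In balanced two-choice tasks, a monotone measure that distinguishes any two full frequency tables must depend on the amount of evidence. A continuous monotone measure that distinguishes normal from uniform noise at one accuracy must rank some regular noise distributions differently at any other accuracy. An informative measure that is exactly decoupled in either sense therefore requires further assumptions about the rater.
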